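\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coroll}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ev}[2]{\langle #1\rangle_{#2}}

\begin{document}
\title{\textbf{A Short Solution of an Optimal Entry Problem\\ with Non Convex Costs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Angelis, Ferrari, Martyr and Moriarty (2017) [Math.\ Financ.\ Econ.\ 11(4)] found the optimal time to enter a contract for storing and delivering electricity under an Ornstein-Uhlenbeck price, in two parameter regimes called reflecting and repelling. We give a short, self-contained proof of their result in both regimes, including uniqueness for the equations of the entry boundaries. The underlying singular control problem is reduced to stopping problems with affine costs, so that no Hamilton-Jacobi-Bellman equation is needed. In the reflecting regime we also show that the entry boundary is continuously differentiable in the inventory level, and strictly increasing if the premium is positive.
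\end{abstract}

\noindent\textbf{MSC2020 Classification:} 60G40, 93E20, 60J60.
\smallskip

\noindent\textbf{JEL Classification:} C61, E22, Q41.
\smallskip

\noindent\textbf{Key words:} optimal entry, irreversible investment, singular stochastic control, convex minorant, Ornstein-Uhlenbeck process.

\section{Introduction}

In this paper we give a new proof of the optimal entry theorems of De Angelis, Ferrari, Martyr and Moriarty \cite{DFMM}. An investor may, at a time of her choice, collect a premium $P_0$ and undertake to supply one unit of electricity at an exponentially distributed date. From then on she can fill a store at an Ornstein-Uhlenbeck spot price, but she cannot sell. Any shortfall at delivery is charged at the spot price times a convex penalty. Since the price can be negative, her expected cost is not convex in her purchases.

The purchasing problem without an entry decision was solved in \cite{DFM15} in two regimes. In the \emph{reflecting} regime the store is filled gradually as the price falls, and in the \emph{repelling} regime it is filled at once when the price is high. Building on that solution and on the two-step method of \cite{GP}, the authors of \cite{DFMM} show that entry is triggered by one threshold in the first regime, and by one or three in the second. They characterise the thresholds as the unique solutions of smooth fit equations in specified ranges. These are Theorems 4.13, 5.5 and 5.6 of \cite{DFMM}, together with Proposition 5.2 there. (All references to \cite{DFMM} concern its arXiv version.)

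We recover these results as Theorems \ref{thm:refl} and \ref{thm:rep}, assuming nothing from \cite{DFM15} or \cite{DFMM}. We first describe a control by the times at which successive units are bought. Each unit then has an affine cost, and its stopping problem is solved by drawing one tangent. In the reflecting regime the resulting times are already in the right order. In the repelling regime they are not, but Chebyshev's inequality allows every unit to be replaced by the average one. This solves the purchasing problem and decouples it from the entry decision in a single step. The entry region is then read off a convex minorant, and the three thresholds are unique because two distinct lines cannot cross twice.

The argument replaces the Hamilton-Jacobi-Bellman verification and the Skorokhod problem of \cite{DFM15}. It also dispenses with the auxiliary stopping problems of \cite{DFMM}, the estimates on third derivatives, the probabilistic proof of smooth fit and the It\^o-Tanaka comparisons used there for uniqueness. As a by-product we obtain continuity of the entry boundary in the reflecting regime, and its monotonicity when $P_0>0$. Both were left open in \cite[Remark 4.14]{DFMM}.

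The tools are classical. Treating investment unit by unit goes back at least to Pindyck \cite{Pi}; see also \cite{BK} and \cite{GT}. Dixit \cite{Di} values a block of units as a whole in a model with increasing returns, which is the economic idea behind our averaging step. The convex minorant is the method of Dynkin and Yushkevich \cite{DY} and Dayanik and Karatzas \cite{DK}. We prove the case we need by the martingale argument of \cite{BL} and \cite{CI}. In \cite{DFMM} the associated change of variables appears only in Remark 5.4, where it separates two subcases, while \cite{DFMb} uses minorants and a double tangent for the purchasing problem with a Brownian price. A general way to count continuation intervals from the sign of the generator is given in \cite{CM}.

Section \ref{sec:form} states the problem and Section \ref{sec:dec} decouples it. Section \ref{sec:entry} constructs the entry rule and treats the reflecting regime, and Section \ref{sec:rep} treats the repelling regime. A conclusion and an appendix on the price process follow.

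\section{Problem Formulation}\label{sec:form}

Let $B$ be a standard Brownian motion with its augmented filtration, let $\lambda,\theta,\mu,\sigma>0$ and let $P_0\in\RR$. The price $X$ solves
\[
dX_t=\theta(\mu-X_t)\,dt+\sigma\,dB_t,\qquad X_0=x\in\RR .
\]
Stopping times may be infinite, in which case discounted terms are set to zero. Given an initial inventory $c\in[0,1)$ and an entry time $\tau$, let $\cS^c_\tau$ be the set of adapted, nondecreasing, left-continuous processes $\nu$ with values in $[0,1-c]$ and $\nu_t=0$ for $t\le\tau$. Averaging over an independent delivery date of rate $\lambda$ leads to the cost
\begin{equation}\label{eq:J}
\cJ_{x,c}(\tau,\nu):=\EE\Big[\int_{[\tau,\infty)}e^{-\lambda t}X_t\,d\nu_t+\int_\tau^\infty e^{-\lambda t}\lambda X_t\Phi(c+\nu_t)\,dt-e^{-\lambda\tau}P_0\Big].
\end{equation}
The penalty $\Phi$ is subject to the same hypothesis as in \cite{DFMM}.

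\begin{ass}
On $[0,1]$ the function $\Phi$ is $C^2$, strictly convex and decreasing, and it vanishes at $1$.
\end{ass}

Thus $\Phi>0$ and $\Phi'<0$ on $[0,1)$, and $k(y):=\lambda+\theta+\lambda\Phi'(y)$ is strictly increasing. The reflecting regime is that in which $k>0$ on $[0,1]$, and the repelling regime that in which $k<0$ on $[0,1]$. In \cite{DFMM} they are denoted by $\hat c<0$ and $\hat c>1$. We assume throughout that one of the two holds.

The values of the entry problem and of the purchasing problem are
\[
V(x,c):=\inf_{\tau}\inf_{\nu\in\cS^c_\tau}\cJ_{x,c}(\tau,\nu),\qquad
U(x,c):=P_0+\inf_{\nu\in\cS^c_0}\cJ_{x,c}(0,\nu).
\]
We fix $c$ and usually omit it. The cost of immediate entry, the entry region and the continuation region are
\[
g:=U(\,\cdot\,,c)-P_0,\qquad \DD:=\{x:V(x)=g(x)\},\qquad \CC:=\RR\setminus\DD .
\]

\section{Background Material and the Decoupling}\label{sec:dec}

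Write
\[
Af:=\tfrac12\sigma^2f''+\theta(\mu-x)f'-\lambda f,\qquad \ev{f}{\tau}:=\EE\big[e^{-\lambda\tau}f(X_\tau)\big].
\]
We use two standard facts, whose proofs are recalled in Appendix \ref{app}.
\begin{itemize}
\item[(F1)] The equation $Af=0$ has smooth positive solutions $\phi$ and $\psi(x)=\phi(2\mu-x)$, with $\phi'<0$ and $(\phi')^2\le\phi\phi''$. The functions $\phi,\phi',\phi''$ vanish at $+\infty$, and $\phi$ grows at least exponentially at $-\infty$.
\item[(F2)] If $f\in C^1(\RR)$ is $C^2$ off one point and $f',f''$ are bounded, then for every stopping time $\tau$
\[
\ev{f}{\tau}=-\EE\int_\tau^\infty e^{-\lambda t}Af(X_t)\,dt .
\]
\end{itemize}
The tangent to $\phi$ at $x$ vanishes at the point
\[
R(x):=x-\phi(x)/\phi'(x).
\]
Since $R'=\phi\phi''/(\phi')^2\ge1$, the map $R$ is an increasing diffeomorphism of $\RR$. So is $\tilde R(x):=x-\psi(x)/\psi'(x)$. For $\kappa\neq0$ define the affine functions
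\[
M(x):=\frac{\lambda x+\theta\mu}{\lambda+\theta},\qquad G_\kappa(x):=\frac{\kappa M(x)-\theta\mu}{\lambda}.
\]
They satisfy
\begin{equation}\label{eq:affine}
AM(x)=-\lambda x,\qquad AG_\kappa(x)=\theta\mu-\kappa x,\qquad G_{k(y)}(x)=x+\Phi'(y)M(x).
\end{equation}
Here $M$ is the expected price at delivery, and $G_{k(y)}$ is the net cost of buying a marginal unit at inventory level $y$. We begin by timing the purchase of one unit.

\begin{lemma}\label{lem:unit}
For $\kappa>0$ define $b_\kappa$ by $M(R(b_\kappa))=\theta\mu/\kappa$ and set $S_\kappa:=(-\infty,b_\kappa]$. For $\kappa<0$ define $b_\kappa$ by $M(\tilde R(b_\kappa))=\theta\mu/\kappa$ and set $S_\kappa:=[b_\kappa,\infty)$. There is $v_\kappa\in C^1(\RR)$ such that
\begin{itemize}
\item[i)] $v_\kappa\le G_\kappa$, with equality exactly on $S_\kappa$, and $v_\kappa'$ lies between $0$ and $G_\kappa'$;
\item[ii)] $Av_\kappa(x)=(\theta\mu-\kappa x)\one_{S_\kappa}(x)$ for $x\ne b_\kappa$, and $\theta\mu-\kappa x>0$ on $S_\kappa$;
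\item[iii)] $\ev{G_\kappa}{\rho}\ge\ev{v_\kappa}{\tau}$ for all stopping times $\rho\ge\tau$, with equality if $\rho=\inf\{t\ge\tau:X_t\in S_\kappa\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\kappa>0$; for $\kappa<0$ replace $\phi$ by $\psi$. The line $G_\kappa$ and the tangent to $\phi$ at $b_\kappa$ have the same zero and slopes of opposite signs. Hence $G_\kappa$ is the tangent at $b_\kappa$ to the strictly concave function $-a_\kappa\phi$, where $a_\kappa:=-G_\kappa'/\phi'(b_\kappa)>0$. Put $v_\kappa:=G_\kappa$ on $S_\kappa$ and $v_\kappa:=-a_\kappa\phi$ elsewhere. This gives i) and the formula in ii). Since $G_\kappa+a_\kappa\phi$ and its derivative vanish at $b_\kappa$,
\[
\theta\mu-\kappa b_\kappa=A(G_\kappa+a_\kappa\phi)(b_\kappa)=\tfrac12\sigma^2a_\kappa\phi''(b_\kappa)>0,
\]
and $\kappa x\le\kappa b_\kappa$ on $S_\kappa$. This proves ii). Finally, i), ii) and (F2) give $\ev{G_\kappa}{\rho}\ge\ev{v_\kappa}{\rho}\ge\ev{v_\kappa}{\tau}$, and both steps are equalities for the stated $\rho$.
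\end{proof}

Let $\bar k:=(1-c)^{-1}\int_c^1k(y)\,dy$, and for $y\in[c,1]$ set
\[
\kappa(y):=k(y)\ \text{ in the reflecting regime},\qquad \kappa(y):=\bar k\ \text{ in the repelling regime}.
\]

\begin{prop}\label{prop:dec}
We have
\begin{equation}\label{eq:g}
g=\Phi(c)M-P_0+\int_c^1v_{\kappa(y)}\,dy,
\end{equation}
and $\min_{\nu\in\cS^c_\tau}\cJ_{x,c}(\tau,\nu)=\ev{g}{\tau}$ for every stopping time $\tau$. In particular $V(x)=\inf_\tau\ev{g}{\tau}$.
\end{prop}

\begin{proof}
Denote the right-hand side of \eqref{eq:g} by $\tilde g$. It suffices to show that $\min_\nu\cJ_{x,c}(\tau,\nu)=\ev{\tilde g}{\tau}$, for then $\tau=0$ gives $g=\tilde g$.

\smallskip
\emph{Step 1. The cost of a control.} For $\nu\in\cS^c_\tau$ and $y\in(c,1)$ let $\tau_y:=\inf\{t:c+\nu_t>y\}$. By left continuity $\{\tau_y<t\}=\{c+\nu_t>y\}$. So the $\tau_y\ge\tau$ are stopping times, nondecreasing in $y$, and
\begin{equation}\label{eq:layers}
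\nu_t=\int_c^1\one_{\{\tau_y<t\}}\,dy,\qquad \Phi(c+\nu_t)=\Phi(c)+\int_c^1\Phi'(y)\one_{\{\tau_y<t\}}\,dy .
\end{equation}
By (F2), $\EE\int_\rho^\infty e^{-\lambda t}\lambda X_t\,dt=\ev{M}{\rho}$ for any stopping time $\rho$. Substituting \eqref{eq:layers} into \eqref{eq:J} and using Fubini's theorem and \eqref{eq:affine}, we obtain
\begin{equation}\label{eq:key}
\cJ_{x,c}(\tau,\nu)=\ev{\Phi(c)M-P_0}{\tau}+\int_c^1\ev{G_{k(y)}}{\tau_y}\,dy .
\end{equation}

\emph{Step 2. The lower bound.} In the reflecting regime, \eqref{eq:key} and Lemma \ref{lem:unit}-iii) give $\cJ_{x,c}(\tau,\nu)\ge\ev{\tilde g}{\tau}$ at once. In the repelling regime the weight $w:=k/\bar k$ is positive and decreasing, with mean one on $[c,1]$, and
\[
G_{k(y)}=w(y)\,G_{\bar k}+\frac{\theta\mu}{\lambda}\big(w(y)-1\big).
\]
The function $q(y):=\EE[e^{-\lambda\tau_y}]$ is nonincreasing. Choosing $y_0\in(c,1)$ with $w(y_0)=1$, we get Chebyshev's inequality
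\[
\int_c^1\big(w(y)-1\big)q(y)\,dy=\int_c^1\big(w(y)-w(y_0)\big)\big(q(y)-q(y_0)\big)\,dy\ge0 .
\]
Hence, by Lemma \ref{lem:unit}-iii),
\[
\int_c^1\ev{G_{k(y)}}{\tau_y}\,dy\ge\int_c^1w(y)\ev{G_{\bar k}}{\tau_y}\,dy\ge(1-c)\ev{v_{\bar k}}{\tau},
\]
and again $\cJ_{x,c}(\tau,\nu)\ge\ev{\tilde g}{\tau}$.

\smallskip
\emph{Step 3. Equality.} Now take $\tau_y:=\inf\{t\ge\tau:X_t\in S_{\kappa(y)}\}$. In the reflecting regime these times are nondecreasing in $y$, because $b_{k(y)}$ is strictly decreasing by its definition. In the repelling regime they do not depend on $y$. In both cases the first formula in \eqref{eq:layers} defines a control in $\cS^c_\tau$ which satisfies the second, and hence \eqref{eq:key}. For this control every inequality in Step 2 is an equality.
\end{proof}

In the repelling regime we write $\gamma_*:=b_{\bar k}$ for the price which triggers the purchase.

\begin{coroll}\label{cor:h}
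The function $g$ is $C^1$ and $g'$ lies between two positive constants. It is $C^2$, except at $\gamma_*$ in the repelling regime, and $h:=Ag$ is given by
\begin{equation}\label{eq:h}
h(x)=\lambda\big(P_0-\Phi(c)x\big)+\int_c^1\big(\theta\mu-\kappa(y)x\big)\one_{S_{\kappa(y)}}(x)\,dy .
\end{equation}
In the repelling regime $U(x,c)=(1-c)x$ if and only if $x\ge\gamma_*$.
\end{coroll}

\begin{proof}
As $a_{\kappa(y)}$ and $b_{\kappa(y)}$ are continuous on $[c,1]$, the first two derivatives of $v_{\kappa(y)}$ are bounded uniformly in $y$. In the reflecting regime a given $x$ equals $b_{\kappa(y)}$ for at most one $y$. The regularity of $g$ and \eqref{eq:h} therefore follow from \eqref{eq:g} by dominated convergence. Since $G_\kappa$ is affine in $\kappa$, \eqref{eq:affine} gives $\Phi(c)M(x)+\int_c^1G_{\kappa(y)}(x)\,dy=(1-c)x$ in both regimes. With Lemma \ref{lem:unit}-i), this places $g'$ between $\Phi(c)M'$ and $1-c$ and proves the last claim.
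\end{proof}

The last claim identifies $\gamma_*$ with the boundary $\gamma_*(c)$ of \cite{DFM15,DFMM}. From now on, statements about the sign of $h$ disregard this one point.

\section{The Entry Decision}\label{sec:entry}

The map $F:=\psi/\phi$ is an increasing diffeomorphism of $\RR$ onto $(0,\infty)$. Following \cite{DK}, define
\[
H(F(x)):=g(x)/\phi(x),\qquad H(0):=0 .
\]
Under this transformation $\alpha\phi+\beta\psi$ becomes the line $\eta\mapsto\alpha+\beta\eta$. When $A$ is applied to $g=\phi\cdot(H\circ F)$, the terms in $H$ and $H'$ drop out because $A\phi=A\psi=0$. This leaves
\begin{equation}\label{eq:H2}
h=\tfrac12\sigma^2\phi\,(F')^2\,(H''\circ F).
\end{equation}
So $H$ is $C^1$ on $(0,\infty)$, strictly convex where $h>0$ and strictly concave where $h<0$.

By (F1) and the bounds on $g'$, the function $H$ is continuous at $0$ and tends to $+\infty$ at $+\infty$. Moreover $g/\psi\to-\infty$ at $-\infty$, that is,
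\begin{equation}\label{eq:slope}
H(\eta)/\eta\to-\infty\qquad\text{as }\eta\downarrow0 .
\end{equation}
Hence $g/\phi$ has a largest global minimiser $\ell_*=\ell_*(c)\in\RR$. It solves $H'(F(x))=0$, which is the smooth fit equation
\begin{equation}\label{eq:fit}
g(x)\,\frac{\phi'(x)}{\phi(x)}=g'(x).
\end{equation}

On $[0,F(\ell_*)]$ let $W$ be the greatest convex minorant of $H$. Like the greatest convex minorant of any continuous function on a compact interval, it is continuous, agrees with $H$ at both ends, and is affine on each component of $\{W<H\}$. It takes its least value, $\min H$, at $F(\ell_*)$, and we extend it by this constant. Then $W\le H$ is convex and nonincreasing on $[0,\infty)$, with $W(0)=0$.

We call the components of $\{W<H\}$ \emph{gaps}. One of them is $(F(\ell_*),\infty)$. On any other, $W$ is a chord of $H$, and by \eqref{eq:slope} this chord cannot start at $0$. So every other gap corresponds to a bounded interval of prices.

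\begin{prop}\label{prop:V}
We have $V=\phi\cdot(W\circ F)$, and $\tau_*:=\inf\{t\ge0:X_t\in\DD\}$ is an optimal entry time. In particular $F$ maps the components of $\CC$ onto the gaps.
\end{prop}

\begin{proof}
Fix $x$ and let $\alpha+\beta\eta$ be a supporting line of $W$ at $F(x)$. Then $\beta\le0$ and $\alpha\le W(0)=0$, so $u:=\alpha\phi+\beta\psi$ satisfies $u\le0$ and $u\le g$. The process $e^{-\lambda t}u(X_t)$ is a nonpositive local martingale. By Fatou's lemma, for every $\tau$,
\begin{equation}\label{eq:lower}
\ev{g}{\tau}\ge\ev{u}{\tau}\ge u(x)=\phi(x)W(F(x)).
\end{equation}
Now let $\tau$ be the first time at which $F(X_t)\in\{W=H\}$. If $F(x)$ is in this set, equality in \eqref{eq:lower} is trivial. Otherwise $F(x)$ lies in a gap, on which the line coincides with $W$. The corresponding price interval is either bounded, or equal to $(\ell_*,\infty)$ with $\beta=0$. In both cases $u$ is bounded on it and equals $g$ at its finite endpoints. Optional stopping then gives equality in \eqref{eq:lower}, and Proposition \ref{prop:dec} completes the proof.
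\end{proof}

\begin{lemma}\label{lem:shape}
\begin{itemize}
\item[i)] If $h<0$ on an open interval, then the closure of that interval lies in $\CC$.
\item[ii)] An interval on which $h>0$ contains no bounded component of $\CC$.
\item[iii)] If $h>0$ on $(-\infty,p)$ and $\ell_*<p$, then $\ell_*$ is the only solution of \eqref{eq:fit} in $(-\infty,p]$, and
\begin{equation}\label{eq:single}
\DD=(-\infty,\ell_*],\qquad V(x)=g(\ell_*)\,\frac{\phi(x)}{\phi(\ell_*)}\quad\text{for }x>\ell_* .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
At a point $\eta>0$ with $W(\eta)=H(\eta)$, a supporting line of $W$ touches $H$ from below, so it is the tangent to $H$. If $H$ were strictly concave on one side of $\eta$, it would fall below this tangent. This proves i). On a bounded gap $H$ lies strictly above its chord, so it is not convex there, which proves ii). In iii), part ii) leaves $(\ell_*,\infty)$ as the only component of $\CC$, and $H'$ is strictly increasing on $(0,F(p)]$.
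\end{proof}

\subsection{The Reflecting Case}

\begin{theorem}\label{thm:refl}
Let $k>0$ on $[0,1]$ and $c\in[0,1)$. Then $h$ has a unique zero $x^0$, and $\ell_*<x^0$ is the only solution of \eqref{eq:fit} in $(-\infty,x^0]$. The entry region and the value are given by \eqref{eq:single}, and $\inf\{t\ge0:X_t\le\ell_*\}$ is an optimal entry time.
\end{theorem}

\begin{proof}
As a function of $x$, the integrand in \eqref{eq:h} is positive and decreasing up to $b_{k(y)}$, and zero afterwards. So the continuous function $h$ decreases strictly from $+\infty$ to $-\infty$. Since $\ell_*\in\DD$, Lemma \ref{lem:shape}-i) gives $\ell_*<x^0$. Apply Lemma \ref{lem:shape}-iii) with $p=x^0$, and Proposition \ref{prop:V}.
\end{proof}

The next result is not needed in the sequel. It settles the point left open in \cite[Remark 4.14]{DFMM}, starting from an identity of which an equivalent form appears in the proof of Proposition 4.10 there.

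\begin{coroll}\label{cor:mono}
Let $k>0$ on $[0,1]$. For $c\in[0,1)$ we have $\ell_*(c)=R^{-1}(r)$, where $r$ is the unique real solution of
\[
Q(r,c):=\Phi(c)M(r)+\int_c^1\min\{G_{k(y)}(r),0\}\,dy=P_0 .
\]
The boundary $\ell_*$ is $C^1$ on $[0,1)$. If $P_0>0$, it is strictly increasing and tends to $+\infty$ as $c\uparrow1$.
\end{coroll}

\begin{proof}
The operator $f\mapsto f-f'\phi/\phi'$ annihilates $\phi$ and sends an affine $f$ to $f\circ R$. For $\kappa>0$ it therefore sends $v_\kappa$ to $\min\{G_\kappa\circ R,0\}$. By \eqref{eq:g}, equation \eqref{eq:fit} thus reads $Q(R(x),c)=P_0$. For each $r$ at most one $y$ has $G_{k(y)}(r)=0$, so $Q$ is $C^1$, with
\[
Q_r\ge\Phi(c)M'>0,\qquad Q_c=\max\{-r,\ \Phi'(c)M(r)\}.
\]
This gives uniqueness, and the implicit function theorem gives $\ell_*\in C^1$. If $P_0>0$, the bound $Q(r,c)\le(1-c)r$ forces $r\ge P_0/(1-c)>0$ at the solution. Hence $Q_c<0$ there, and the last two claims follow.
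\end{proof}

\section{The Repelling Case}\label{sec:rep}

Assume now that $k<0$ on $[0,1]$, and set
\[
x^0_1:=\frac{P_0}{\Phi(c)},\qquad x^0_2:=\frac{\theta\mu(1-c)+\lambda P_0}{(\lambda+\theta)(1-c)} .
\]
Formula \eqref{eq:h} becomes
\begin{equation}\label{eq:hrep}
h(x)=\begin{cases}\lambda\Phi(c)\,(x^0_1-x), & x<\gamma_*,\\[2pt] (\lambda+\theta)(1-c)\,(x^0_2-x), & x>\gamma_*.\end{cases}
\end{equation}
The jump of $h$ at $\gamma_*$ is $(1-c)(\theta\mu-\bar k\gamma_*)$, which is positive by Lemma \ref{lem:unit}-ii).

\subsection{The Entry Boundaries}

Let $F_1(x,y):=\psi(x)\phi(y)-\psi(y)\phi(x)$. For $x<y$, the linear combination of $\phi$ and $\psi$ which agrees with $g$ at $x$ and $y$ is
\[
u_{x,y}(\xi):=g(x)\frac{F_1(\xi,y)}{F_1(x,y)}+g(y)\frac{F_1(x,\xi)}{F_1(x,y)} .
\]
In this notation the system of \cite[Theorem 5.6]{DFMM} is
\begin{equation}\label{eq:system}
u_{x,y}'(x)=g'(x),\qquad u_{x,y}'(y)=g'(y),\qquad g(z)\frac{\phi'(z)}{\phi(z)}=g'(z).
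\end{equation}
The first two equations say that one line is tangent to $H$ at both $F(x)$ and $F(y)$. The third says that $H'(F(z))=0$. As in \cite[Remark 5.4]{DFMM}, put
\[
m_1:=\min_{x\le x^0_1}\frac{g(x)}{\phi(x)},\qquad m_2:=\min_{x\ge\gamma_*}\frac{g(x)}{\phi(x)} .
\]
Both minima are attained, by the behaviour of $H$ at $0$ and at $+\infty$.

\begin{theorem}\label{thm:rep}
Let $k<0$ on $[0,1]$ and $c\in[0,1)$. It is optimal to enter at the first time $X$ is in $\DD$, and $\DD$ and $V$ are as follows.
\begin{itemize}
\item[i)] If $\gamma_*\ge x^0_2$, then \eqref{eq:single} holds and $\ell_*$ is the unique solution of \eqref{eq:fit} in $(-\infty,x^0_1)$.
\item[ii)] If $\gamma_*\le x^0_1$, then \eqref{eq:single} holds and $\ell_*$ is the unique solution of \eqref{eq:fit} in $(-\infty,x^0_2)$.
\item[iii)] If $x^0_1<\gamma_*<x^0_2$, there are two possibilities.
\begin{itemize}
\item[(a)] If $m_1<m_2$, the conclusion of i) holds.
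\item[(b)] If $m_1\ge m_2$, then \eqref{eq:system} has exactly one solution $(x,y,z)=(\ell_1,\ell_2,\ell_3)$ with $x<x^0_1$ and $\gamma_*<y\le z<x^0_2$. We have $\DD=(-\infty,\ell_1]\cup[\ell_2,\ell_3]$ and
\[
V=u_{\ell_1,\ell_2}\ \text{ on }(\ell_1,\ell_2),\qquad V=\frac{g(\ell_3)}{\phi(\ell_3)}\,\phi\ \text{ on }(\ell_3,\infty).
\]
Moreover $\ell_2<\ell_3$ if and only if $m_1>m_2$.
\end{itemize}
\end{itemize}
\end{theorem}

\begin{proof}
Optimality of the entry time is part of Proposition \ref{prop:V}.

\smallskip
\emph{Step 1. One boundary.} Since $h$ jumps upwards, $\gamma_*\ge x^0_2$ implies $x^0_1<\gamma_*$, and $\gamma_*\le x^0_1$ implies $\gamma_*<x^0_2$. By \eqref{eq:hrep}, $h$ is then positive to the left and negative to the right of a point $p$, where $p=x^0_1$ in case i) and $p=x^0_2$ in case ii). Parts i) and iii) of Lemma \ref{lem:shape} settle both cases.

In case iii), $h$ is positive on $(-\infty,x^0_1)$ and $(\gamma_*,x^0_2)$, and negative on $(x^0_1,\gamma_*)$ and $(x^0_2,\infty)$. By Lemma \ref{lem:shape}-i), $\CC$ contains $[x^0_1,\gamma_*]$ and $[x^0_2,\infty)$. So the largest minimiser $\ell_*$ lies in $(-\infty,x^0_1)$ if $m_1<m_2$, and in $(\gamma_*,x^0_2)$ otherwise. In the first situation Lemma \ref{lem:shape}-iii) gives (a).

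\smallskip
\emph{Step 2. Three boundaries.} In case (b) put $\ell_3:=\ell_*$. The interval $[x^0_1,\gamma_*]$ lies in a bounded component $(\ell_1,\ell_2)$ of $\CC$, with $\ell_2\le\ell_3$. By Lemma \ref{lem:shape}-ii) there is no other bounded component. Proposition \ref{prop:V} now gives $\DD$ and $V$. The line $L$ which equals $W$ on the gap $(F(\ell_1),F(\ell_2))$ lies below $H$ and touches it at both ends. It is therefore tangent there, and $(\ell_1,\ell_2,\ell_3)$ solves \eqref{eq:system}.

The slope of $L$ is $H'(F(\ell_2))$. If $\ell_2=\ell_3$ it is zero, so $H(F(\ell_1))=m_2$ and $m_1=m_2$. If $\ell_2<\ell_3$ it is negative by strict convexity, so $m_1\ge L(F(x^0_1))>L(F(\ell_2))\ge m_2$.

\smallskip
\emph{Step 3. Uniqueness.} The function $H$ is strictly convex on each of the disjoint intervals $I_1:=(0,F(x^0_1))$ and $I_2:=(F(\gamma_*),F(x^0_2))$. On each of them a point is determined by the slope of its tangent. This determines $z$, and it remains to see that only one line is tangent to $H$ on both intervals. Two distinct tangents to a strictly convex function cross between their points of contact. Two distinct common tangents would thus cross both in $I_1$ and in $I_2$, which is impossible.
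\end{proof}

\begin{remark}
Theorem 5.6 of \cite{DFMM} is stated with $y<z$, although Proposition 5.2 there allows $[\ell_2,\ell_3]$ to be a single point. We write $y\le z$ in order to cover that borderline case, which is $m_1=m_2$.
\end{remark}

\begin{remark}
The disconnected entry region, exhibited numerically in \cite{DFMM}, occurs for any $\lambda,\theta,\mu,\sigma$ and $c$ if $\Phi$ and $P_0>0$ are suitably chosen. Start in the repelling regime, multiply $\Phi$ by a constant and let the constant tend to infinity. Then $\bar k\to-\infty$ and $\gamma_*\to\tilde R^{-1}(-\theta\mu/\lambda)$. This limit is positive, since $\lambda\psi(0)-\theta\mu\psi'(0)=\frac12\sigma^2\psi''(0)>0$ gives $\tilde R(0)<-\theta\mu/\lambda$. We may therefore fix $\Phi$ so that $\gamma_*\Phi(c)>\max\{0,(1-c)R(\gamma_*)\}$.

Take first $P_0=\gamma_*\Phi(c)$, so that $x^0_1=\gamma_*<x^0_2$. Then $H$ is convex up to $F(\gamma_*)$, where its slope has the sign of $(1-c)R(\gamma_*)-P_0<0$. Hence $g(z)/\phi(z)<\min_{x\le\gamma_*}g(x)/\phi(x)$ for some $z>\gamma_*$. A small decrease of $P_0$ leaves $\gamma_*$ unchanged and does not lower the right-hand side, so it preserves this inequality. It yields $x^0_1<\gamma_*<x^0_2$ and $m_1>m_2$.
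\end{remark}

\section{Conclusion}

When $k$ has constant sign, the identity \eqref{eq:key} reduces the purchasing problem to stopping problems with affine costs. The non convexity costs one application of Chebyshev's inequality, and the sign of the explicit function \eqref{eq:h} limits the entry region to the two shapes found in \cite{DFMM}. As in that paper, the regime in which $k$ vanishes somewhere on $[0,1]$ is not treated. If $k$ changes sign on $[c,1]$, the half-lines $S_{k(y)}$ are not nested and the weight $k/\bar k$ is not positive, so the proof of Proposition \ref{prop:dec} does not apply.

\appendix
\section{Two Facts on the Ornstein-Uhlenbeck Process}\label{app}

\emph{Proof of} (F1). Up to a positive factor, the decreasing fundamental solution is
\[
\phi(x)=\int_0^\infty t^{\lambda/\theta-1}K(t,x)\,dt,\qquad K(t,x):=\exp\Big(-\frac{\sigma^2t^2}{4\theta}-(x-\mu)t\Big).
\]
Indeed, differentiation under the integral gives $A\phi(x)=-\theta\int_0^\infty\partial_t\big(t^{\lambda/\theta}K(t,x)\big)\,dt=0$ and $\phi'<0$. The Cauchy-Schwarz inequality gives $(\phi')^2\le\phi\phi''$, and dominated convergence gives the limits at $+\infty$. Restricting the integral to $t\ge1$ bounds $\phi(x)$ below by a positive multiple of $e^{\mu-x}$ for $x\le\mu$. Finally $A$ commutes with the reflection $x\mapsto2\mu-x$, so $A\psi=0$. \qed

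\medskip
\noindent\emph{Proof of} (F2). It\^o's formula holds for such $f$ (see \cite[Ch.~3, Problem 6.24]{KS}) and gives
\[
e^{-\lambda t}f(X_t)=f(x)+\int_0^te^{-\lambda s}Af(X_s)\,ds+N_t,\qquad N_t:=\int_0^t\sigma e^{-\lambda s}f'(X_s)\,dB_s .
\]
The martingale $N$ is bounded in $L^2$. The functions $f$ and $Af$ grow at most linearly, and $X_t$ is Gaussian with bounded mean and variance. Taking expectations and letting $t\to\infty$ gives $f(x)=-\EE\int_0^\infty e^{-\lambda s}Af(X_s)\,ds$. Taking expectations at $\tau\wedge t$ and letting $t\to\infty$ gives $\ev{f}{\tau}=f(x)+\EE\int_0^\tau e^{-\lambda s}Af(X_s)\,ds$. Together these prove (F2). \qed

\medskip
With $f(x)=x$, the last display and Doob's inequality show that $\sup_te^{-\lambda t}|X_t|$ is integrable. So \eqref{eq:J} is finite, and the use of Fubini's theorem in \eqref{eq:key} is justified.

\begin{thebibliography}{99}

\bibitem{BK} F.M.~Baldursson and I.~Karatzas (1997). Irreversible investment and industry equilibrium. \emph{Finance Stoch.} 1, 69--89.

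\bibitem{BL} M.~Beibel and H.R.~Lerche (1997). A new look at optimal stopping problems related to mathematical finance. \emph{Statist.\ Sinica} 7, 93--108.

\bibitem{CI} S.~Christensen and A.~Irle (2011). A harmonic function technique for the optimal stopping of diffusions. \emph{Stochastics} 83, 347--363.

\bibitem{CM} F.~Crocce and E.~Mordecki (2019). An algorithm to solve optimal stopping problems for one-dimensional diffusions. arXiv:1909.10257.

\bibitem{DK} S.~Dayanik and I.~Karatzas (2003). On the optimal stopping problem for one-dimensional diffusions. \emph{Stochastic Process.\ Appl.} 107, 173--212.

\bibitem{DFMM} T.~De Angelis, G.~Ferrari, R.~Martyr and J.~Moriarty (2017). Optimal entry to an irreversible investment plan with non convex costs. \emph{Math.\ Financ.\ Econ.} 11(4), 423--454. arXiv:1602.03106.

\bibitem{DFMb} T.~De Angelis, G.~Ferrari and J.~Moriarty (2014). A solvable two-dimensional singular stochastic control problem with non convex costs. arXiv:1411.2428.

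\bibitem{DFM15} T.~De Angelis, G.~Ferrari and J.~Moriarty (2015). A non convex singular stochastic control problem and its related optimal stopping boundaries. \emph{SIAM J.\ Control Optim.} 53(3), 1199--1223. arXiv:1405.2442.

\bibitem{Di} A.~Dixit (1995). Irreversible investment with uncertainty and scale economies. \emph{J.\ Econom.\ Dynam.\ Control} 19, 327--350.

\bibitem{DY} E.B.~Dynkin and A.A.~Yushkevich (1969). \emph{Markov Processes: Theorems and Problems}. Plenum Press, New York.

\bibitem{GP} X.~Guo and H.~Pham (2005). Optimal partially reversible investment with entry decision and general production function. \emph{Stochastic Process.\ Appl.} 115, 705--736.

\bibitem{GT} X.~Guo and P.~Tomecek (2008). Connections between singular control and optimal switching. \emph{SIAM J.\ Control Optim.} 47, 421--443.

\bibitem{KS} I.~Karatzas and S.E.~Shreve (1991). \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer, New York.

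\bibitem{Pi} R.S.~Pindyck (1988). Irreversible investment, capacity choice, and the value of the firm. \emph{Amer.\ Econom.\ Rev.} 78(5), 969--985.

\end{thebibliography}
\end{document}
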